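# How Much No-Swap Regret Does the Law of Supply and Demand Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Skoulakis (NeurIPS 2025) derives the law of supply and demand from the assumption that every seller runs a no-swap regret algorithm. We determine how far this assumption can be weakened when some sellers guarantee only no external regret. Consider a large market with a fine price grid and smooth, strictly sloped curves. The clearing price is guaranteed if and only if such sellers are a vanishing share of those with cost below it. If they form a small share, spread evenly over costs, the worst long-run markup is asymptotically $e^{-1/\rho}$ times the price rise that removing them would cause, where $\rho$ is the pass-through rate. For large markets with identical sellers and inelastic demand, we find the worst price exactly for every share. If such a market has one seller in excess, a single exception among $n$ sellers can raise the selling price from within one tick of cost to a $1-O(\log n/n)$ fraction of the buyers' value. Our lower bounds are exact equilibria of the finite pricing game, and concern the worst case over learning algorithms.

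## 1 Introduction

The *law of supply and demand* predicts that a competitive market trades at the price $p^\star$ where its two curves cross. Skoulakis [14] explains this prediction through learning. Sellers with one unit each post prices repeatedly, and if all of them have no swap regret, long-run trade takes place at $p^\star$. The same paper gives a two-seller example against the weaker guarantee of no external regret, and names this gap as its limitation.

The law, however, is about markets with many sellers, and in related models competition makes up for weak learning. In Bertrand competition, the profits that no-regret sellers can sustain vanish exponentially in their number. Moreover, just *two* no-swap regret sellers bring the price down to cost, however many other sellers there are [11]. One might hope for a similar strengthening of [14].

**Question 1.** *In a large market of no-regret sellers, how many must have no swap regret for the price to clear the market? How high can the price stay if there are fewer?*

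**Our Contribution and Techniques** Call a seller *coarse* if it guarantees only no external regret. Let $S$ and $D$ be smooth supply and demand curves, and let $\rho=S'/(S'-D')$ at $p^\star$. This is the pass-through rate, the share of a small tax that buyers would bear.

**Informal Theorem** *In a large smooth market with a fine price grid, let a small share of the sellers be coarse. Let $\Delta$ be the rise in the clearing price if they left the market. If they are spread evenly over costs, the worst long-run markup is $(e^{-1/\rho}+o(1))\Delta$. If they are the sellers with costs just below $p^\star$, it is $(1+o(1))\Delta$.*

Both statements come from one formula (Theorem 1), which is sharp to first order for every small set of sellers with costs below $p^\star$. For identical sellers we obtain the exact large-market answer at every share (Theorem 2). For example, suppose that 90% of the supply is demanded at value 1 and costs are 0. With 90% of the sellers using no-swap regret algorithms, the price can stay at about $0.905$. One more such seller forces it to within one tick of 0.

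The mechanism is as follows. A price above $p^\star$ requires some sellers to go unsold. A coarse seller can accept this in rare rounds with very high prices, because it beats every fixed price by tracking the market in the other rounds. Once those rounds exist, a no-swap regret seller can go unsold in slightly cheaper rounds, by posting a high price that sometimes succeeds. The probability of a price level can therefore grow as the price falls. We compute the fastest possible growth and build equilibria that attain it to first order.

**Take-Away Message** *In a large smooth market, competition does not replace no-swap regret. The guarantee of [14] needs it from almost every seller with cost below $p^\star$.*

### 1.1 Related Work

The closest work is that of Maiti et al. [11], who mix the two regret notions in Bertrand competition, where one seller can serve the whole market. Besides the results above, they show that a duopoly with one seller of each kind can sustain a constant share of monopoly profit. Our equilibrium notion is theirs. Our Lemma 1 adapts the undercutting argument of [9, 11] to unit supply.

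High no-regret prices in Bertrand games go back to Nadav and Piliouras [12]. Feldman et al. [6] found tight bounds for single-item first-price auctions using equal-revenue distributions, and the case $\alpha=1$ of our Theorem 2 is a many-unit version of their calculation. Other routes to high prices under learning, and obstacles to them, appear in [2, 13].

We borrow two techniques. First, Bergemann, Brooks and Morris [3, 4] bound equilibria using the deviation that moves all prices beyond a cutoff to that cutoff. They attain their bounds by spreading losing offers to create indifference. Similar deviations and differential inequalities give rates for approximate correlated equilibria of first-price auctions [1, 10], improving on [8]. Second, Wu et al. [15] place geometrically growing weights along a chain of dominated actions to build approximate correlated equilibria. The equilibria in this paper are exact.

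## 2 Preliminaries and Results

We rescale prices to the grid $\{0,1/k,\dots,1\}$ and call $1/k$ a *tick*. There are $n$ sellers with costs $s_i$ and $n$ buyers with values $b_1\ge\dots\ge b_n$, all on the grid. The normalized curves are
$$S_n(q)=\tfrac1n|\{i:s_i\le q\}|,\qquad D_n(q)=\tfrac1n|\{j:b_j\ge q\}|.$$
We write $x_+=\max(x,0)$ and $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$.

### 2.1 Pricing Games

**Definition 1** ([14]). *Each seller $i$ posts a grid price $p_i\ge s_i$. Sellers are ranked by increasing price, with ties broken by a fixed priority order. Buyers arrive in the order $1,\dots,n$, and each takes the best-ranked remaining offer if its price is at most the buyer's value. A seller that sells earns $p_i-s_i$. Any other seller is* idle *and earns 0.*

Equivalently, the seller of rank $r$ with price $p$ sells if and only if $r\le nD_n(p)$. We use these payoffs as written, without the infinitesimal reduction of costs adopted in [14]. Let $L$ be the highest price at which a sale occurs, with $L=0$ if there is none.

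### 2.2 Mixed Regret Guarantees and Equilibria

Let $\mathcal C$ be the set of coarse sellers. We call the others *swap sellers*.

**Definition 2.** *A distribution over price profiles is a $\mathcal C$-equilibrium if no seller gains in expectation by switching to a fixed price, and no swap seller gains by applying any map to its own price. We denote by $V_n$ the maximum of $\mathbb E[L]$ over $\mathcal C$-equilibria.*

For $\mathcal C=\emptyset$ these are the correlated equilibria. When all sellers are coarse they are the coarse correlated equilibria. Enlarging $\mathcal C$ cannot decrease $V_n$.

The link with learning is standard [7, 11]. If coarse sellers have sublinear external regret and swap sellers have sublinear swap regret, every limit point of the empirical play is a $\mathcal C$-equilibrium. Conversely, fix a sequence of profiles whose empirical distribution tends to a given $\mathcal C$-equilibrium. Let each seller follow it until someone departs from it, and then run the no-swap regret algorithm of [5]. These algorithms have the required guarantees against all opponents. So $V_n$ is exactly the highest long-run average of $L$ that the guarantees allow.

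### 2.3 Our Results and Paper Organization

Let $C_n(q)=\frac1n|\{i\in\mathcal C:s_i\le q\}|$.

**Definition 3.** *A large smooth market is a sequence of games with $n,k\to\infty$ in which $S_n,D_n,C_n$ converge uniformly to continuous curves $S,D,C$, with $S(0)=0$. We require $S(p^\star)=D(p^\star)$ at some $p^\star\in(0,1)$, that $S$ and $D$ are continuously differentiable near $p^\star$, and that $S'(p^\star)>0$.*

Put
$$\zeta=S'(p^\star)-D'(p^\star),\qquad \rho=S'(p^\star)/\zeta,\qquad \alpha=C(p^\star).$$
For $0<\alpha<1$, we measure the margin of a seller with cost $s$ on a logarithmic scale, and discount the coarse sellers accordingly:
$$u(s)=\frac{\ln\max\{1,(p^\star-s)/\alpha\}}{\ln(1/\alpha)}\in[0,1],\qquad I=\int_0^{p^\star}e^{-u(s)/\rho}\,dC(s).$$

**Theorem 1.** *Fix $S,D$ and $\epsilon>0$. There is $\alpha_0>0$ such that every large smooth market with these curves and $0<\alpha\le\alpha_0$ satisfies the following.*

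1. *$\liminf V_n\ge p^\star+(1-\epsilon)I/\zeta$.*
2. *If $\alpha':=C(p^\star+3\alpha/\zeta)-C(p^\star)$ is at most $\alpha$, then $\limsup V_n\le p^\star+\big((1+\epsilon)I+\alpha'\big)/\zeta$.*

Since $I\ge e^{-1/\rho}\alpha$, the bounds match to first order whenever $\alpha'=o(\alpha)$. This includes every case in which the coarse sellers have costs at most $p^\star$. In the equilibria behind part 1, all sales of a round occur within one tick of each other.

**Corollary 1.** *In a large smooth market with $D'(p^\star)<0$, we have $V_n\to p^\star$ if and only if $\alpha=0$. In every large smooth market, coarse correlated equilibria sustain a markup bounded away from zero.*

**Corollary 2.** *Let a smooth market grow first, and then let $\alpha\to0$. If $C$ is proportional to $S$, the worst markup is $(e^{-1/\rho}+o(1))\,\alpha/\zeta$. If the coarse sellers are those with costs in an interval ending at $p^\star$, it is $(1+o(1))\,\alpha/\zeta$.*

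In both cases, removing the coarse sellers would raise the clearing price by $(1+o(1))\alpha/\zeta$. The linear market simulated in [14] rescales to $S(p)=p$ and $D(p)=1-p$, so its constant is $e^{-2}$.

Next consider a *flat market*. All costs are 0, $m<n$ buyers have value 1, and the other buyers have value 0. Its clearing price is 0.

**Theorem 2.** *In a flat market with $|\mathcal C|<n-m$, we have $V_n\le1/k$. Suppose instead that $|\mathcal C|\ge n-m$, and let $n,k\to\infty$ with $m/n\to d\in(0,1)$ and $|\mathcal C|/n\to\alpha$. With $z=1-d$,*
$$V_n\to\begin{cases}\displaystyle\max_{0<t\le1}\ \big(te^{1-t}\big)^{z/(d-\alpha)}\Big(1+\frac{zt}{\alpha}\Big)e^{-zt/\alpha}&\text{if }\alpha<d,\\[2mm] e^{-z/d}/d&\text{if }\alpha\ge d.\end{cases}$$

Thus swap sellers have no effect on the limiting worst price until their share reaches $\min(z,d)$. The price then stays positive until they outnumber the buyers of value 1. Finally, even one exception can be enough.

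**Theorem 3.** *Let $k\ge n\ge100$ and take the flat market with $m=n-1$. If $\mathcal C=\emptyset$, every sale in every $\mathcal C$-equilibrium has price at most $1/k$. If the lowest-priority seller is coarse, there is a $\mathcal C$-equilibrium in which every posted price is at least $1-6\ln n/n$.*

Section 3 proves Theorem 1 and its corollaries. Theorems 2 and 3 are proved in Appendices A and B. The proofs do not use the results of [14].

## 3 Proof of Theorem 1

We first give necessary conditions for equilibrium, and then a sufficient condition that nearly matches them.

**Observation 1.** *Let $q$ be a grid price and take a profile with $L>q$. At most $nD_n(q)$ units are sold, every seller posting at most $q$ sells, and any seller that alone switches to $q$ sells.*

*Proof.* The last seller that sells has rank $r\le nD_n(L)\le nD_n(q)$. All sellers with price at most $q$ are ranked before it. So a seller that switches to $q$ has rank at most $r$. $\square$

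**Lemma 1.** *If more than $nD_n(q)$ swap sellers have cost strictly below the grid price $q$, then $L\le q$ with probability 1 in every $\mathcal C$-equilibrium.*

*Proof.* Let $B$ be the set of these sellers, and suppose that some profile in the support has $L>q$. Among all offers made by members of $B$ in such profiles, take the last one in the order by price and priority. Say it is price $p$ by seller $i$.

Whenever $i$ posts $p$ and $L>q$, the rest of $B$ is ranked before $i$, so $i$ is idle. Observation 1 then gives $p>q$. Hence $i$ is also idle when it posts $p$ and $L\le q$. Replacing $p$ by $q$ loses nothing and earns $q-s_i>0$ with positive probability, a contradiction. $\square$

**Lemma 2.** *Fix a $\mathcal C$-equilibrium, a seller $i$ and a grid price $q\ge s_i$.*

1. *If $i$ is a swap seller, then $(q-s_i)\Pr[i\text{ idle},\,L>q]\le\mathbb E[(L-q)_+;\,i\text{ sells}]$.*
2. *If $S_n(q)\le D_n(q)$, then $i$ earns at least $q-s_i$, and $(q-s_i)\Pr[i\text{ idle}]\le\mathbb E(L-q)_+$.*

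*Proof.* For part 1, use the map $p\mapsto\min(p,q)$ and Observation 1. The map gains $q-s_i$ when $i$ is idle and $L>q$. It loses $(p_i-q)_+\le(L-q)_+$ when $i$ sells, and loses nothing otherwise.

For part 2, posting $q$ gives rank at most $nS_n(q)\le nD_n(q)$, so it always sells. The equilibrium payoff is at most $(q-s_i)\Pr[i\text{ sells}]+\mathbb E(L-q)_+$. $\square$

The next lemma builds an equilibrium from a random target price $\tau$. The variable $x_i$ bounds the probability with which seller $i$ is asked to stay idle.

**Lemma 3.** *Let $\tau\in(0,1)$ and $x_1,\dots,x_n\in[0,1]$ be jointly distributed random variables. Let $A$ be a set of sellers with $J=A\cap\mathcal C\ne\emptyset$, such that $x_i=0$ for $i\notin A$ and $\tau\ge s_i+3/k$ for $i\in A$. Suppose that:*

*(a) almost surely $D_n(\tau)>0$, $\ S_n(\tau-2/k)>D_n(\tau-1/k)$, and $\frac1n\sum_ix_i\ge S_n(\tau)-D_n(\tau)$;*

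*(b) for $i\in A\setminus J$ and all real $q\ge s_i$,*
$$(q-s_i)\,\mathbb E[x_i;\tau\ge q]\le\mathbb E[(1-x_i)(\tau-q-1/k)_+];$$

*(c) for $i\in J$ and all real $q\ge s_i$,*
$$(q-s_i)\Pr[\tau\ge q]+2/k+1/|J|\le\mathbb E[(1-x_i)(\tau-s_i)].$$

*Then there is a $\mathcal C$-equilibrium, coupled with $\tau$, in which trade always occurs and all sales have prices in $[\tau-2/k,\tau]$.*

We prove Lemma 3 in Section 3.1, after deriving the theorem from it.

Let $\Lambda=\ln(1/\alpha)$ and fix $\epsilon<e^{-2/\rho}/6$. Implicit constants depend only on $S$ and $D$. The symbol $o(1)$ refers to $\alpha\to0$ and is uniform in $C$. Since $I\ge e^{-1/\rho}\alpha$, it suffices to prove both parts with additive error $O(\epsilon\alpha)$.

Smoothness gives, uniformly for $q=p^\star+\alpha x/\zeta$ with $0\le x\le3$ and for $\alpha/\Lambda\le r\le\alpha\Lambda$,
$$S(q)-D(q)=\alpha(x+o(1)),\qquad \int_0^{q-r}\frac{dS(s)}{q-s}=(1+o(1))\,\rho\zeta\Lambda.\tag{1}$$
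For the second estimate, note that $S'$ is close to $\rho\zeta$ in a small fixed neighborhood of $p^\star$, while costs outside it contribute a bounded amount.

*Proof of Theorem 1, part 1.* Put $Y=1+\epsilon$. For $0\le y\le Y$ define
$$c(y)=\frac1\alpha\int_0^{p^\star}\mathbf 1[u(s)+\epsilon\le y]\,dC(s),\qquad \xi(y)=\frac1\alpha\int_0^{p^\star}e^{-(u(s)+\epsilon-y)_+/\rho}\,dC(s).$$
The function $\xi$ is nondecreasing and Lipschitz, with right derivative $\xi'=(\xi-c)/\rho$. Also
$$\xi(0)=e^{-\epsilon/\rho}I/\alpha\ge e^{-2/\rho},\qquad \xi(Y)=c(Y)=1.$$

Draw a level $y\in[0,Y]$ with $\Pr[y\ge t]=\alpha^t$ for $0\le t\le Y$. It has density $\Lambda\alpha^t$ below $Y$ and an atom at $Y$. Set
$$f(y)=p^\star+\frac\alpha\zeta\big(\xi(y)-3\epsilon\big),\qquad \tau=f(y)+\frac{2\epsilon\alpha}\zeta\,\mathbf 1[y=Y].$$
Then $p^\star+\Omega(\alpha)\le\tau\le p^\star+\alpha/\zeta$. Let $A=\{i:s_i\le p^\star\}$, and for $i\in A$ put
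$$x_i=\mathbf 1[y\ge u(s_i)+\epsilon]\quad(i\in\mathcal C),\qquad x_i=\frac{(1-\epsilon)f'(y)\,\mathbf 1[y<Y]}{\Lambda\,(p^\star+\alpha/\zeta-s_i)}\quad(i\notin\mathcal C).$$
For swap sellers, $x_i\le1/(\rho\Lambda)\le\epsilon$ when $\alpha$ is small. We check the conditions of Lemma 3 for fixed small $\alpha$ and all large $n,k$.

*Condition (a).* The first two inequalities hold because $\tau$ is near $p^\star$ and bounded away from it from above. For the third, the coarse sellers contribute at most $\zeta$ to $\int_0^{p^\star}dS(s)/(p^\star+\alpha/\zeta-s)$. By (1), at a level $y<Y$ the average $\frac1n\sum_ix_i$ therefore converges to
$$\alpha c(y)+(1-\epsilon+o(1))\,\alpha\big(\xi(y)-c(y)\big)\ \ge\ \alpha\big(\xi(y)-2\epsilon\big).$$
The excess supply $S_n(\tau)-D_n(\tau)$ converges to $\alpha(\xi(y)-3\epsilon+o(1))$. At $y=Y$ the two limits are $\alpha$ and $\alpha(1-\epsilon+o(1))$. Convergence is uniform in $y$, so (a) holds.

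*Condition (b).* If $q>f(Y)$, the left side is zero. Otherwise $q-s_i\le p^\star+\alpha/\zeta-s_i$, and integration by parts gives
$$(q-s_i)\,\mathbb E[x_i;\tau\ge q]\le(1-\epsilon)\int_0^Y\mathbf 1[f(t)\ge q]\,f'(t)\,\alpha^t\,dt\le(1-\epsilon)\,\mathbb E(f(y)-q)_+.$$
Since $x_i\le\epsilon$, and $x_i=0$ at the atom, the right side of (b) is at least
$$(1-\epsilon)\,\mathbb E(f(y)-q)_++2\epsilon\alpha^{1+Y}/\zeta-1/k.$$
This suffices for large $k$.

*Condition (c).* Let $i\in J$ and $u=u(s_i)$. Since $p^\star-s_i\le\alpha^{1-u}$, staying idle costs at most
$$\mathbb E[x_i(\tau-s_i)]\le\alpha^{u+\epsilon}\big(\alpha^{1-u}+\alpha/\zeta\big)=O(\alpha^{1+\epsilon}).$$
The advantage of tracking $\tau$ over posting a fixed price $q$ is
$$\mathbb E[\tau-s_i]-(q-s_i)\Pr[\tau\ge q]=\mathbb E(\tau-q)_++\mathbb E[\tau-s_i;\tau<q].$$
On $[0,\epsilon)$ we have $c=0$, so $f'=\Omega(\alpha)$. If $q\le f(1/\Lambda)$, the first term is at least $e^{-2}(f(2/\Lambda)-f(1/\Lambda))=\Omega(\alpha/\Lambda)$. If $q>f(1/\Lambda)$, then $\Pr[\tau<q]\ge1-1/e$ and the second term is $\Omega(\alpha)$. For small $\alpha$, the advantage thus exceeds the cost by a positive amount independent of $i,q,n,k$. As $|J|\to\infty$, condition (c) holds.

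Lemma 3 now gives $\liminf V_n\ge f(0)=p^\star+I/\zeta-O(\epsilon\alpha)$. $\square$

*Proof of Theorem 1, part 2.* Let $\bar p=p^\star+3\alpha/\zeta$. By (1), $S(\bar p)-D(\bar p)>2\alpha\ge C(\bar p)$. So Lemma 1 gives $L\le\bar p$ for large $n,k$.

Next apply Lemma 2(2) at a grid price nearest to $p^\star-\alpha/2$. A seller with $p^\star-s_i\ge\alpha$ is idle with probability $O(\alpha/(p^\star-s_i))$. Hence every seller is idle with probability at most $K\alpha^{u(s_i)}$, for a constant $K\ge1$.

Take optimal equilibria along a subsequence that attains $\limsup V_n$ and on which the law of $L$ converges weakly. For the limit law, write $F(q)=\Pr[L>q]$ and $G(q)=\mathbb E(L-q)_+$.

In a finite market, when $L>q$, at least $n(S_n(q)-D_n(q))$ sellers with cost at most $q$ are idle. Bound the swap sellers among them by Lemma 2(1), and the coarse ones by the preceding estimate. In the limit, for almost every $q\in(p^\star,\bar p)$ with $F(q)>0$,
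$$\big(S(q)-D(q)\big)F(q)\le\int_0^q\min\Big\{F(q),\frac{G(q)}{q-s}\Big\}dS(s)+\int_0^{\bar p}\min\big\{F(q),K\alpha^{u(s)}\big\}dC(s).\tag{2}$$

Write $q=p^\star+\alpha x/\zeta$, and define
$$g(x)=\frac\zeta\alpha G(q),\qquad y(x)=\frac{\ln(3/g(x))}\Lambda,\qquad \bar c(t)=\frac1\alpha\int_0^{\bar p}\mathbf 1[u(s)\le t]\,dC(s).$$
Then $\alpha^y=g/3\le F$, and $y'=F/(\Lambda g)$ almost everywhere. Put $\rho_1=(1+\epsilon)\rho$.

Split the first integral in (2) at $q-s=\alpha/\Lambda$. By (1) it is at most $o(\alpha)F+\alpha\rho_1\Lambda g$. Split the second at $u(s)=y+\epsilon$. It is at most $\alpha F\,(\bar c(y+\epsilon)+2K\alpha^\epsilon)$. Dividing (2) by $\alpha F$ gives, for small $\alpha$,
$$x\le\epsilon+\rho_1/y'+\bar c(y+\epsilon).$$
Equivalently,
$$\big(xe^{-y/\rho_1}\big)'\ge-\big(\epsilon+\bar c(y+\epsilon)\big)\,e^{-y/\rho_1}\,y'/\rho_1.\tag{3}$$

If $g(0)\le3\alpha^\epsilon$, then $\mathbb E L\le p^\star+o(\alpha)$ and we are done. Otherwise choose $x_0>0$ with $y(x_0)=\epsilon$. Integrate (3) from $x_0$ to the top of the support, where $y\to\infty$. This yields
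$$x_0\le\epsilon+\int_0^\infty\bar c(t+2\epsilon)\,e^{-t/\rho_1}\frac{dt}{\rho_1}=\epsilon+\frac1\alpha\int_0^{\bar p}e^{-(u(s)-2\epsilon)_+/\rho_1}dC(s)\le\frac{I+\alpha'}\alpha+O(\epsilon).$$
Finally, $\mathbb E L\le p^\star+\frac\alpha\zeta(x_0+g(x_0))$ and $g(x_0)=3\alpha^\epsilon=o(1)$. $\square$

*Proof of Corollary 1.* If $\alpha>0$, keep only the coarse sellers below a cost cutoff, chosen so that their limiting mass is positive and small. Theorem 1(1) and monotonicity in $\mathcal C$ give $\liminf V_n>p^\star$.

Suppose $\alpha=0$ and $D'(p^\star)<0$. For every $q>p^\star$ we have $S(q)-C(q)\ge S(p^\star)>D(q)$, so Lemma 1 bounds $L$ by a quantity tending to $p^\star$. Apply Lemma 2(2), at prices tending to $p^\star$ from below, to a seller with cost bounded away from $p^\star$ from below. That seller sells with probability tending to 1 and asymptotically earns at least $p^\star-s_i$. Hence $\mathbb E L\to p^\star$. $\square$

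*Proof of Corollary 2.* If $C$ is proportional to $S$, then $\alpha'=O(\alpha^2)$ and $u(s)\to1$ for each $s<p^\star$. So $I/\alpha\to e^{-1/\rho}$. In the second case $\alpha'=0$ and all coarse sellers have margin $O(\alpha)$. So $u\to0$ uniformly on them, and $I/\alpha\to1$. $\square$

### 3.1 The Guard Construction

We now prove Lemma 3. One coarse seller, the *guard*, sits just behind the sellers that sell, which rules out price increases. Idle swap sellers post prices at which they sell in other rounds, which rules out price cuts.

**The profile.** Round $\tau$ down to a grid price $\hat\tau$. Fix a guard $j\in J$ and let it post $\hat\tau$. For $i\ne j$, let $\tau_i\in\{\hat\tau,\hat\tau-1/k\}$ be the highest price at which $i$ is ranked before $j$. Call $i\ne j$ *eligible* if $s_i\le\tau_i$. All of $A\setminus\{j\}$ is eligible.

The number of eligible sellers lies between $nS_n(\hat\tau-1/k)-1$ and $nS_n(\hat\tau)-1$. By (a), it equals $nD_n(\hat\tau)+r$ for an integer $r$ with $0\le r\le\sum_{i\ne j}x_i$.

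Scale $(x_i)_{i\ne j}$ down to have sum $r$. A vector in the unit cube with integer sum $r$ is a convex combination of 0/1 vectors with that sum. So we can *withdraw* exactly $r$ eligible sellers, each with conditional probability at most $x_i$.

The remaining eligible sellers post $\tau_i$. Ineligible sellers and withdrawn coarse sellers post 1. Withdrawn swap sellers post prices above $\tau_i$, chosen below. Exactly $nD_n(\hat\tau)$ sellers precede the guard, and exactly these sell.

No seller $i\ne j$ can sell by deviating to a price above $\tau_i$. That price is at least $\hat\tau$, and it puts $i$ behind the guard and at least $nD_n(\hat\tau)-1$ others. Likewise, the guard cannot sell at $\hat\tau$ or above. In particular, each seller outside $A$ plays a best response in every profile.

**Swap sellers in $A$.** Fix such a seller $i$. Let
$$w(p)=\Pr[\tau_i=p,\ i\text{ not withdrawn}],\qquad \ell(p)=\Pr[\tau_i=p,\ i\text{ withdrawn}].$$
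For grid prices $q>s_i$ define the capacities
$$K_p(q)=w(p)\,\frac{(p-q)_+}{q-s_i}.$$
For the fixed guard, $\hat\tau-\tau_i$ is a constant. Condition (b) at the price $q+\hat\tau-\tau_i$ gives
$$\sum_{l\ge q}\ell(l)\le\sum_pK_p(q).\tag{4}$$

Process the prices $q$ from the highest down. Distribute the mass $\ell(q)$ among labels $p>q$, keeping the total assigned to each $p$ at most $K_p(q)$. This is always possible, by (4) and because capacities only grow as $q$ falls. When withdrawn, the seller posts a label drawn according to this assignment.

Consider the event that $i$ posts $p$. It contributes $(p-s_i)w(p)$ to the seller's payoff. A higher price earns nothing, since $p\ge\tau_i$ on this event. A lower price $q>s_i$ earns at most
$$(q-s_i)\big(w(p)+K_p(q)\big)=(p-s_i)\,w(p).$$
So no swap is profitable.

**Coarse sellers in $A$.** Now draw the guard uniformly from $J$, independently of $(\tau,x)$. Averaging preserves the constraints already checked. A seller $i\in J$ earns at least $\mathbb E[(1-x_i)(\tau-s_i)]-2/k-1/|J|$. A fixed price $q$ earns at most $(q-s_i)\Pr[\tau\ge q]$. Condition (c) completes the proof. $\square$

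## 4 Conclusion

The assumption in [14] that all sellers have no swap regret is essentially necessary in large smooth markets. Any positive share of exceptions with costs below $p^\star$ permits a permanent markup. Its first-order size is determined by their margins and the slopes of the two curves. With identical sellers, the price is forced down to cost only when the no-swap regret sellers alone create excess supply.

**Limitations** Our lower bounds show what regret guarantees allow, and the algorithms that attain them follow a coordinated schedule. We make no claim that Hedge or the algorithm of [5] reaches these equilibria. Theorem 1 takes the large-market limit first and is sharp only as $\alpha\to0$ with $\alpha'=o(\alpha)$. The exact worst price for a smooth market with a large share of coarse sellers remains open.

## A Proof of Theorem 2

The first claim is Lemma 1 with $q=1/k$. For the rest, let $a=1-\alpha$, and let $a_n,\alpha_n,z_n$ be the corresponding shares in the finite markets.

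**Upper bounds.** Take optimal equilibria and pass to a subsequence on which the law of $L$ and the average payoffs used below converge. For the limit law, let $V=\mathbb E L$, $F(q)=\Pr[L>q]$ and $G(q)=\mathbb E(L-q)_+$. We may assume $V>0$. By Observation 1, each seller earns at least $q\Pr[L>q]$ for every grid price $q$.

*Case $\alpha\ge d$.* The average payoff of all sellers is at most $dV$ in the limit. So $F(q)\le\min(1,dV/q)$ almost everywhere. Integrating gives $V\le dV(1-\ln(dV))$, that is, $V\le e^{-z/d}/d$.

*Case $\alpha<d$.* Put $b=(d-\alpha)/z=(a-z)/z$ and $\kappa=z/\alpha$. In a finite market, let $U_n$ be the average payoff of the coarse sellers, and let $nN$ be the number of idle swap sellers. When $L>0$, exactly $nz_n$ sellers are idle, so $N\le z_n$. Counting the sales of the coarse sellers gives
$$0\le\mathbb E[(z_n-N)L]\le\alpha_n(\mathbb EL-U_n).$$
Summing Lemma 2(1) over the swap sellers gives $q\,\mathbb E[N;L>q]\le\mathbb E[(a_n-N)(L-q)_+]$, that is,
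$$\mathbb E[NL;L>q]\le a_n\,\mathbb E(L-q)_+.$$
Together, these give $z(qF+G)\le\alpha(V-U)+aG$ in the limit. Here $U=\lim U_n$ satisfies $0<U\le V$. Write $V=U(1+\kappa t)$ with $t\ge0$. Then, almost everywhere,
$$-qG'(q)=qF(q)\le\min\{U,\ tU+bG(q)\}.$$

If $t=0$, then $q^bG(q)$ is nondecreasing and vanishes at 1, which contradicts $V>0$. So $t>0$. Separate variables, integrate over $[U,1]$, and use $G(U)\ge V-U=\kappa tU$:
$$\ln\frac1U\ge\phi(t):=\int_0^{\kappa t}\frac{dg}{\min(1,t+bg)}.$$
Thus $V\le(1+\kappa t)e^{-\phi(t)}$.

Let $t_0=1/(1+b\kappa)$. On $(0,t_0]$ the function $\phi$ is constant, so the bound increases. On $[1,\infty)$ we have $\phi(t)=\kappa t$, so the bound decreases. On $[t_0,1]$,
$$\phi(t)=\kappa t+\frac{\ln(1/t)-(1-t)}b,$$
and the bound equals the expression in the theorem. That expression has logarithmic derivative $(1/t-1)/b-\kappa^2t/(1+\kappa t)$, which is positive for $t\le t_0$. Its maximum over $(0,1]$ is therefore attained in $[t_0,1]$.

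**Lower bounds.** We use a random price $T\in(0,1]$ with an atom at 1. When $T=1$, set $x_i=z_n/\alpha_n$ for coarse sellers and $x_i=0$ for swap sellers. When $T<1$, set $x_i=(z_n-a_n)_+/\alpha_n$ for coarse sellers and $x_i=\min(1,z_n/a_n)$ for swap sellers. In both cases $\sum_ix_i=n-m$.

We choose $T$ so that, with the limiting shares,
$$\mathbb E[x_iT;T\ge q]\le\mathbb E(T-q)_+\quad\text{for swap sellers and all }q\ge0,\tag{5}$$
$$\mathbb E[(1-x_i)T]>\sup_q\,q\Pr[T\ge q]\quad\text{for coarse sellers}.\tag{6}$$

*Case $\alpha\ge d$.* Take $U<e^{-z/d}$ and $\Pr[T\ge q]=\min(1,U/q)$ for $0<q\le1$. For $U\le q\le1$, both sides of (5) equal $U\ln(1/q)$. Below $U$, only the right side grows. A coarse seller's value in (6) is
$$U\Big(1-\frac z\alpha+\frac d\alpha\ln\frac1U\Big)>U.$$
As $U\uparrow e^{-z/d}$, we have $\mathbb ET\to e^{-z/d}/d$.

*Case $\alpha<d$.* Take a maximizer $t\in[t_0,1]$ and $U<e^{-\phi(t)}$. Note that $e^{-\phi(t)}\le t^{1/b}$. For $0<q\le1$ let
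$$\Pr[T\ge q]=\min\{1,\ U/q,\ tUq^{-b-1}\}.$$
For $t^{1/b}\le q\le1$, direct integration gives $q\Pr[T\ge q]=tU+b\,\mathbb E(T-q)_+$. For smaller $q$, the left side is at most $U$ and the right side is at least $U$. The atom at 1 has mass $tU$, so for $q\le1$,
$$\mathbb E[x_iT;T\ge q]=\frac za\Big(q\Pr[T\ge q]+\mathbb E(T-q)_+-tU\Big)\le\mathbb E(T-q)_+,$$
using $b+1=a/z$. This is (5). Moreover,
$$\mathbb ET=U\big(1+\kappa t+\ln(1/U)-\phi(t)\big).$$
A coarse seller's value is $\mathbb ET-\kappa tU>U$, which gives (6). As $U\uparrow e^{-\phi(t)}$, the mean $\mathbb ET$ tends to the claimed limit.

In either case, apply Lemma 3 with all sellers in $A$ and
$$\tau=(1-2\eta)T+\eta\,\mathbf 1[T=1]$$
for a small $\eta>0$. Condition (a) holds for large $k$. Condition (c) follows from the strict inequality (6) when $\eta$ is small and $n,k$ are large.

In (b), the left side vanishes for $q>1-2\eta$. For smaller $q$, inequality (5) is equivalent to $q\,\mathbb E[x_i;T\ge q]\le\mathbb E[(1-x_i)(T-q)_+]$, and it is preserved when $T$ is scaled. Raising the atom adds $\eta\Pr[T=1]$ to the right side. This absorbs both $1/k$ and the difference between the finite and limiting shares. Hence $\liminf V_n\ge(1-2\eta)\,\mathbb ET$, which proves the theorem. $\square$

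## B Proof of Theorem 3

The first claim is Lemma 1 with $q=1/k$. For the second, measure prices in ticks, and number the sellers so that lower indices have priority. Seller $n$ is coarse. At positive prices, every seller sells except the last-ranked one.

For $l<h$, let $P(l,h,i)$ be the profile in which seller $i$ posts $h$, sellers $j<i$ post $l+1$, and sellers $j>i$ post $l$. Seller $i$ is last, and it leaves last place if and only if it cuts its price to $l$ or less. Any other seller that raises its price by $v$ ticks still sells if and only if $h>l+v$.

**Weights.** Put $\beta=(n-1)/2$ and define
$$A(k)=0,\qquad A(k-1)=1,\qquad A(h-1)=(1+\beta/h)A(h)\quad(2\le h<k).$$
Since $\beta\ge6$, we have $1+\beta/h\ge(h/(h-1))^2$. Hence
$$A(l+v)\le A(l)\big(l/(l+v)\big)^2.\tag{7}$$

Let $r=\lceil k/n\rceil$ and
$$l_0=k-1-\Big\lceil\frac{3k\ln(5n)}{n-1}\Big\rceil-2r.$$
As $k\ge n\ge100$,
$$\frac{k-l_0}k\le\frac{3\ln(5n)}{n-1}+\frac6n\le\frac{6\ln n}n\le\frac12.$$
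Also $\ln(1+\beta/k)\ge(n-1)/(3k)$, so $A(p)\ge5n$ for $l_0\le p\le l_0+2r$.

Give $P(l,h,i)$ weight $A(h-1)-A(h)$, for every $i$ and all $l_0\le l<h\le k$. Give an extra weight $k$ to the profile in which everyone posts $k$. All posted prices are at least $l_0$. It remains to check that the normalized weights form a $\mathcal C$-equilibrium.

**Prices below $k$.** Suppose seller $j$ posts $p<k$. It sells with total weight
$$W=(j-1)A(p)+(n-j)A(p-1)\,\mathbf 1[p>l_0].$$
If $p=l_0$, it is never idle. If $p>l_0$, then $W\ge2\beta A(p)$, and for each $l\in[l_0,p-1]$ it is idle with weight $\beta A(p)/p\le W/(2p)$. A cut to $q<p$ therefore changes its weighted payoff by at most
$$q(p-q)\frac W{2p}-(p-q)W\le-\frac W2(p-q).$$
By (7), after a rise to $q>p$ it sells with weight at most $W(p/q)^2$. Since $p\ge k/2$, the change is at most $-Wp(q-p)/q\le-\frac W2(q-p)$. So every deviation from $p$ to $q$ loses at least $W|p-q|/2$.

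**Swap sellers at price $k$.** A seller $j<n$ that posts $k$ sells with weight at least $k$, and is idle with weight 1 for each $l$. A cut to $q$ gains at most $q(k-q)$ and loses at least $k(k-q)$. Hence all swap constraints of sellers $1,\dots,n-1$ hold.

**The coarse seller.** Let seller $n$ switch to a fixed price $q$. It posts $k$ with total weight at most $2k$, and gains at most $2k^2$ there. At each price $p$ with $l_0\le p<k$ it has $W=2\beta A(p)$. So at these prices it loses at least
$$\beta\sum_{p=l_0}^{l_0+2r}A(p)\,|p-q|\ \ge\ 5n\beta r^2\ \ge\ 2k^2.$$
No fixed price is profitable. $\square$
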